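# One Coin for All Agents: Optimal Rounding for Quantized Stochastic Primal–Dual Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

In the method q-PDGD of Sarkar et al. (2026), each agent randomly rounds its iterate to a fixed grid. The model specifies the law of each rounding, but not the joint law across agents. We determine the best joint law. Under the Polyak–Łojasiewicz (PL) inequality, letting all agents round with the same random number lowers the quantization part of the mean-square error from order $h$ to order $h^2$ for a constant step-size $h$, and from $1/k$ to $1/k^2$ for a diminishing one. No other coupling does this. For well-conditioned problems on regular graphs, no encoder with values in the grid, even one with memory, improves the worst-case constant-step error by more than an absolute factor. With stochastic gradients, the common coin gives linear speedup in the number of agents, which independent rounding cannot attain for any fixed gains.

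## 1 Introduction

Stochastic rounding to a fixed grid is one of the simplest ways to save communication in distributed optimization. It needs no copies of the neighbors' states, no error buffer and no schedule for refining the grid. Its drawback is that the rounding noise does not shrink as the iterates converge.

Sarkar et al. (2026) show that a primal–dual method, q-PDGD, tolerates this noise. Under the restricted secant inequality (RSI), their mean-square bound has a quantization term of order $h\Delta^2$, where $\Delta$ is the grid spacing, and a diminishing step-size gives the rate $O(1/k)$. Under PL, they obtain a neighborhood that does not vanish with $h$.

The rounding errors enter q-PDGD only through the graph Laplacian, so an error shared by all agents has no effect. This suggests a question: *how should the agents correlate their roundings, and how much can they gain?* We call the uniform random number used in a rounding its *coin*. Our contributions are:

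- **A bound for every coupling.** Under PL alone, the quantization error is $O(\omega h+h^2)$, where $\omega$ vanishes exactly when all agents use the same coin (Theorem 1). The algorithm is unchanged.
- **Exact convergence and linear speedup.** A diminishing step-size gives $O(1/k)$ for every coupling, and $O(\sigma^2/(nk)+1/k^2)$ for the common coin with $n$ agents and gradient variance $\sigma^2$ (Theorem 2).
- **Necessity and optimality.** Every other coupling has a first-order error (Theorem 3). The $h^2$ term matches a lattice obstruction valid for all grid-valued encoders (Theorem 4). The $1/k^2$ term is optimal among all protocols that broadcast rounded estimates (Theorem 5).

## 2 Related Work

With quantization noise that does not vanish, Reisizadeh et al. (2019) obtain mean-square rates approaching $k^{-1/2}$ for strongly convex problems. Dutta and Doan (2024) reach $O(1/k)$ when the local objectives share a minimizer. Sarkar et al. (2026) remove that condition under RSI, assuming that the optimal set is convex and that the local gradients are constant on it. With exact communication, Yi et al. (2022) prove $O(1/(nk))$ under PL for the same primal–dual iteration, using gains that grow linearly in $k$.

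Shared rounding randomness is not new. The closest work is Lu and De Sa (2020, Appendix C). They use it as a practical enhancement and observe that the resulting error is controlled by the distance between neighbors. Their convergence rates rest instead on bounded gradients and a resolution proportional to the step-size. Mayekar et al. (2021) use the same variance identity for mean estimation with side information. The scalar estimate inside our Lemma 1 is due to these works. Rostami and Kia (2026) share random projection directions, with real-valued messages. When a server averages the messages, the useful correlation is negative (Suresh et al., 2022).

Faster rates are possible when the effective resolution shrinks. Adaptive quantizers give linear convergence with exact gradients (Michelusi et al., 2022). Contractive compression with error feedback gives linear speedup under PL (Alghunaim and Yuan, 2026). These methods keep additional encoder state and lie outside the fixed-grid model.

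Here the grid stays fixed and the encoder has no memory. To our knowledge, the change of order caused by a common coin, its necessity and its optimality have not been established before.

## 3 Notations & Preliminaries

We write $|\cdot|$ for the Euclidean norm and $|\cdot|_1$ for the $\ell_1$ norm. Stacked vectors $\mathbf x=\mathrm{col}(x_1,\dots,x_n)\in\mathbb R^{nd}$ carry the **per-agent** inner product and norm
$$\langle\mathbf x,\mathbf x'\rangle=\frac1n\sum_i x_i^\top x_i',\qquad \|\mathbf x\|^2=\langle\mathbf x,\mathbf x\rangle .$$
The mean is $\bar x=\frac1n\sum_i x_i$. The map $\mathbf K\mathbf x=\mathbf x-\mathbf 1\otimes\bar x$ is the orthogonal projection onto the disagreement subspace.

**Definition 1.** A differentiable function $g$ with minimum value $g^*$ satisfies PL with constant $\mu>0$ if $\frac12|\nabla g(x)|^2\ge\mu(g(x)-g^*)$ for all $x$.

For smooth functions RSI implies PL, and PL implies $g(x)-g^*\ge\frac\mu2\operatorname{dist}(x,\arg\min g)^2$ (Karimi et al., 2016). Our results therefore cover both geometries of Sarkar et al.

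## 4 Problem Setup and the q-PDGD Algorithm

There are $n\ge2$ agents, who minimize $f=\frac1n\sum_i f_i$ over $\mathbb R^d$. Let $X^*$ be the optimal set, $f^*$ the optimal value, and $\nabla F(\mathbf x)=\mathrm{col}(\nabla f_i(x_i))$.

**Network Model.** The graph is undirected, weighted and connected. Its Laplacian $L$ has eigenvalues $0=\rho_1<\rho_2\le\dots\le\rho_n$, and $\mathbf L=L\otimes I_d$.

**Random Quantization Model.** Agent $i$ rounds a scalar $t$ to
$$Q_i(t)=\Delta\lfloor t/\Delta+U_i\rfloor,\qquad U_i\sim\mathrm{Unif}[0,1).$$
This is the unbiased quantizer of Sarkar et al., extended to the whole grid $\Delta\mathbb Z$. Their analysis also presumes that no overflow occurs. Remark 2 treats a finite range.

A *coupling* is a joint law of $(U_1,\dots,U_n)$ with uniform marginals. An independent copy is used for each coordinate and each round. The *common coin* is the coupling $U_1=\dots=U_n$, which a shared seed implements.

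The *mismatch* of a coupling measures how much the messages differ when all agents hold the same number:
$$\omega=\frac1{\Delta^2}\max_{t\in\mathbb R}\ \mathbb E\,\big\|\mathbf K\,\mathrm{col}(Q_1(t),\dots,Q_n(t))\big\|^2\in[0,\tfrac14].$$
Independent coins have $\omega=\frac14(1-\frac1n)$. Since
$$\frac1\Delta\int_0^\Delta\mathbb P(Q_i(t)\ne Q_j(t))\,dt=\mathbb E|U_i-U_j|,$$
we have $\omega=0$ if and only if the coin is common.

Write $Q(\mathbf x)=\mathrm{col}(Q_i(x_i))$, $\boldsymbol\varepsilon=Q(\mathbf x)-\mathbf x$ and $D=\sqrt d\,\Delta$.

**Lemma 1.** For every fixed $\mathbf x$, we have $\mathbb E\boldsymbol\varepsilon=0$ and
$$\mathbb E\|\mathbf K\boldsymbol\varepsilon\|^2\le2D\|\mathbf K\mathbf x\|+2\omega D^2 .$$

### 4.1 Assumptions

**Assumption 1.** Each $\nabla f_i$ is $L_f$-Lipschitz.

**Assumption 2.** The set $X^*$ is nonempty, and $f$ satisfies PL with a constant $\mu\le L_f$.

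**Assumption 3.** In round $k$, agent $i$ observes $\nabla f_i(x_i(k))+\zeta_i(k)$. Given the history $\mathcal F_k$, the $\zeta_i(k)$ are centered and pairwise uncorrelated, with second moments at most $\sigma^2$. The coins of round $k$ are independent of $(\mathcal F_k,\boldsymbol\zeta(k))$.

We assume no convexity of the $f_i$ or of $X^*$, and nothing about the local gradients on $X^*$. The uncorrelatedness and independence in Assumption 3 are additional to the hypotheses of Sarkar et al.

### 4.2 The Algorithm

From a deterministic $\mathbf x(0)$ and $\mathbf v(0)=0$, with gains $\alpha,\beta>0$, q-PDGD iterates
$$\begin{aligned}\mathbf x(k+1)&=\mathbf x(k)-h_k\big(\alpha\mathbf LQ(\mathbf x(k))+\beta\mathbf v(k)+\nabla F(\mathbf x(k))+\boldsymbol\zeta(k)\big),\\ \mathbf v(k+1)&=\mathbf v(k)+h_k\beta\,\mathbf LQ(\mathbf x(k)).\end{aligned}\tag{1}$$

## 5 Key Results and Convergence Analysis

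We use the notation
$$\ell=\beta^2/\alpha,\qquad\lambda=\alpha\rho_2,\qquad\Lambda=\alpha\rho_n,\qquad\kappa=\ell/\mu,\qquad\delta=\ell/\lambda .$$
The upper bounds require
$$\ell\ge L_f,\qquad\delta\le1/64.\tag{2}$$
For example, any $\alpha\ge64L_f/\rho_2$ with $\beta=\sqrt{\alpha L_f}$ qualifies. The error and the initial constant are
$$\mathcal E_k=\mathbb E\Big[f(\bar x(k))-f^*+\tfrac\ell2\|\mathbf K\mathbf x(k)\|^2\Big],$$
$$C_0=f(\bar x(0))-f^*+\ell\|\mathbf K\mathbf x(0)\|^2+\tfrac1\ell\|\nabla F(\mathbf 1\otimes\bar x(0))\|^2 .$$
By smoothness, $\frac1n\sum_i\mathbb E[f(x_i(k))-f^*]\le\mathcal E_k$. By quadratic growth, $\frac1n\sum_i\mathbb E\operatorname{dist}(x_i(k),X^*)^2\le2\mathcal E_k/\mu$.

We begin with a constant step-size.

**Theorem 1.** Let Assumptions 1–3 and (2) hold, and let $h_k=h\le1/(4\Lambda)$. For every coupling and every $k$,
$$\mathcal E_k\le9\Big(1-\frac{\mu h}4\Big)^kC_0+144\kappa\Big[h\sigma^2\Big(\frac1n+\delta\Big)+\ell d\Delta^2\big(\omega h\Lambda+h^2\Lambda^2\big)\Big].$$

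A common coin therefore replaces the small factor $h\Lambda$ in the quantization error by its square. A diminishing step-size removes the residual error altogether.

**Theorem 2.** Let Assumptions 1–3 and (2) hold, and let $h_k=\frac{8}{\mu(k+k_0)}$ with $k_0=32\Lambda/\mu$. For every coupling and every $k$,
$$\mathcal E_k\le\frac{1152\,\kappa\sigma^2}{\mu(k+k_0)}\Big(\frac1n+\delta\Big)+36\,\omega\kappa\ell d\Delta^2\frac{k_0}{k+k_0}+9\big(C_0+\kappa\ell d\Delta^2\big)\Big(\frac{k_0}{k+k_0}\Big)^2 .$$
Moreover, $\mathbb E\sup_k\|\mathbf x(k)\|^2<\infty$, and almost surely all agents converge to the same point of $X^*$.

**Remark 1 (Exactness and speedup).** Theorem 2 gives exact convergence under PL even with independent coins, which the analysis of Sarkar et al. does not provide. Our gain condition (2) differs from theirs.

With a common coin, quantization only adds $\kappa\ell d\Delta^2$ to the initial constant. If also $\ell=L_f$ and $\alpha=\max\{64,n\}L_f/\rho_2$, the leading term is $O(L_f\sigma^2/(\mu^2nk))$. This is the standard bound for centralized SGD with batch size $n$. It depends on neither the graph nor $\Delta$.

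**Remark 2 (Finite range).** Apply Markov's inequality to $\sup_k\|\mathbf x(k)\|^2$. For a fixed instance, a range of width $O(p^{-1/2})$ is never left, with probability at least $1-p$. On that event, $\frac12\log_2(1/p)+O(1)$ bits per coordinate reproduce the whole trajectory.

The next result shows that the term containing $\omega$ is really present. Let $e_2,\dots,e_n$ be Euclidean-orthonormal eigenvectors of $L$ for $\rho_2,\dots,\rho_n$. For $\theta\in\mathbb R$, put
$$s_p(\theta)=\mathbb E\Big(\sum_ie_{p,i}Q_i(\theta)\Big)^2,\qquad B(\theta)=\frac1n\sum_{p=2}^n\frac{\sigma^2+(\alpha^2\rho_p^2+\beta^2\rho_p)s_p(\theta)}{2(1+\alpha\rho_p)} .$$

**Theorem 3.** Let $d=1$ and $f_i(x)=\frac12(x-\theta)^2$. Let the gradient noises be i.i.d., centered, of variance $\sigma^2\ge0$, and independent of the coins. Fix any coupling, any $\alpha,\beta>0$ and any $\mathbf x(0)$, and set $E_k=\mathbb E\|\mathbf x(k)-\theta\mathbf 1\|^2$.

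1. For constant step-sizes, $\liminf_{h\downarrow0}\limsup_kE_k/h\ge B(\theta)$.
2. For $h_k=\gamma/(k+k_0)$ with any $\gamma,k_0>0$, $\limsup_kE_k/h_k\ge B(\theta)$.
3. For these diminishing step-sizes, independent coins and $\theta=\Delta/2$,
$$\limsup_kkE_k\ge\tfrac1{16}\min\{\sigma^2,\sigma\Delta\}.$$

Note that $\max_\theta\frac1n\sum_ps_p(\theta)=\omega\Delta^2$. So with exact gradients, **the errors in Theorems 1 and 2 are $o(h)$ in the limit and $o(1/k)$, respectively, on every instance if and only if the coin is common.** The bound in part 3 does not decay with $n$, so independent coins rule out linear speedup of the agents' iterates.

One might hope to do better with a more elaborate encoder, such as error feedback. The integer structure of the dual update prevents this. Let $\tau$ be the sum, over spanning trees, of the product of their edge weights.

**Theorem 4.** Fix the graph, the gains and a constant step-size $h<2/\ell$. There are $\theta_1,\dots,\theta_n\in\mathbb R^d$ with the following property. Run (1) on $f_i(x)=\frac\ell2|x-\theta_i|^2$ with exact gradients and any $\mathbf x(0)$, replacing $Q(\mathbf x(k))$ by an arbitrary sequence $\mathbf q(k)\in\Delta\mathbb Z^{nd}$. Then, with $x^*$ the minimizer,
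$$\liminf_k\|\mathbf x(k)-\mathbf 1\otimes x^*\|^2\ge\tfrac1{35}\,d\,(h\alpha\Delta)^2\,\tau^{2/(n-1)} .$$

**Remark 3 (Network scaling).** Alon (1990) proved that connected simple $m$-regular graphs satisfy $\tau^{1/n}\ge(1-\epsilon(m))m$, where $\epsilon(m)\to0$ as $m\to\infty$. Together with $\tau\ge1$, this gives $\tau^{1/(n-1)}\ge cm$ for an absolute $c>0$.

Since $\Lambda\le2\alpha m$, Theorem 4 gives $\Omega(d\Delta^2h^2\Lambda^2)$ on these graphs. Its instance has $\kappa=1$, so Theorem 1 bounds the common coin's limiting mean-square error by $288\,d\Delta^2h^2\Lambda^2$. The bounds agree up to an absolute constant throughout the parameter range of Theorem 1.

Finally, we allow the update rule to change. A *protocol* chooses each estimate $x_i(k)$ as a measurable function of $f_i$, an independent public seed, and all agents' past messages and coins. Agent $i$ then broadcasts $Q_i(x_i(k))$, using fresh coins with any coupling.

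**Theorem 5.** Let $\theta$ be uniform on $[0,\Delta]^d$. Let $f_1(x)=\frac12|x-n\theta|^2$ and $f_i(x)=\frac12|x|^2$ for $i\ge2$, so that $x^*=\theta$. Every protocol with square-integrable estimates satisfies
$$\limsup_k\,k^2\max_i\mathbb E|x_i(k)-\theta|^2\ge d\Delta^2/16 .$$

### 5.1 Proof Sketches of Key Results

*Theorems 1 and 2.* The combination $\mathbf K\mathbf x+\beta\mathbf v/\ell$ receives no rounding noise. We compare it with the local gradients at a lagged average of $\bar x$. The lagged average moves predictably, so gradient noise contributes only $O(h^2)$ per step to a Lyapunov function. For a common coin, Lemma 1 bounds the rounding contribution by a multiple of $h^2\|\mathbf K\mathbf x\|$. The dissipation $h\|\mathbf K\mathbf x\|^2$ absorbs this, leaving $O(h^3)$. See Appendices A.2–A.4.

*Theorems 3–5.* Theorem 3 follows by computing the noise energy in each Laplacian mode. For Theorem 4, the dual variable is confined to a lattice, and we place its optimal value as far from that lattice as possible. For Theorem 5, a message sent at accuracy $\eta$ carries only $O(\eta/\Delta)$ nats per coordinate. See Appendices A.5–A.7.

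## 6 An Example

Take a ring with unit weights, $d=1$, $f_i(x)=\frac12(x-\theta_i)^2$, and $\beta^2=\alpha\ge\max\{64,n\}/\rho_2$. The table gives the per-agent mean-square error in the worst case over the $\theta_i$, starting from $\mathbf x(0)=0$. Its entries follow from Theorems 1–5, with lower bounds in the senses stated there. They are not simulation results.

| Regime | Independent coins | Common coin |
|---|---|---|
| $\sigma=0$, limiting error for small constant $h$ | $\Theta(h\alpha\Delta^2)$ | $\Theta(h^2\alpha^2\Delta^2)$ |
| $\sigma=0$, steps of Theorem 2, $\lvert\theta_i\rvert\le n\Delta$ | order $1/k$ | order $1/k^2$ |
| $\sigma>0$, same steps, $\limsup_k k\cdot\text{error}$ | at least $\min\{\sigma^2,\sigma\Delta\}/16$ | $O(\sigma^2/n)$ |

The constants in the first and third rows are absolute.

## 7 Conclusion

The joint law of the roundings determines the order of the quantization error in q-PDGD. A common coin is the only coupling that makes this error second order, and it restores linear speedup under PL. Our lower bounds use well-conditioned quadratics, so we do not claim that the dependence on $\kappa$ is sharp. The best network dependence on irregular graphs also remains open.

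## Appendix A. Detailed Proofs

### A.1 Proof of Lemma 1

Unbiasedness follows from $\mathbb E\lfloor a+U\rfloor=a$. The variable $\lfloor a+U\rfloor-\lfloor b+U\rfloor$ has mean $a-b$ and takes values in $\{\lfloor a-b\rfloor,\lceil a-b\rceil\}$. Its variance is therefore $t(1-t)\le|a-b|$, where $t$ is the fractional part of $|a-b|$.

Split $\varepsilon_i=\varepsilon_i'+\varepsilon_i''$, where
$$\varepsilon_i'=Q_i(x_i)-Q_i(\bar x)-(x_i-\bar x),\qquad\varepsilon_i''=Q_i(\bar x)-\bar x .$$
Both roundings in $\varepsilon_i'$ use the coins of agent $i$. Hence
$$\mathbb E|\varepsilon_i'|^2\le\Delta|x_i-\bar x|_1\le D|x_i-\bar x|.$$
Averaging over $i$ gives $\mathbb E\|\mathbf K\boldsymbol\varepsilon'\|^2\le D\|\mathbf K\mathbf x\|$. The definition of $\omega$, applied in each coordinate, gives $\mathbb E\|\mathbf K\boldsymbol\varepsilon''\|^2\le\omega D^2$. Now use $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$. ∎

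### A.2 A Change of Variables

Through Appendix A.4, assume Assumptions 1–3, condition (2), and
$$h_0\le\frac1{4\Lambda},\qquad\Big(1-\frac{\mu h_k}8\Big)h_k\le h_{k+1}\le h_k .\tag{3}$$
The step-sizes of Theorems 1 and 2 satisfy (3). We drop the index $k$, mark the next iterate by $+$, and write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$.

Let $\mathbf M=\alpha\mathbf L$, with pseudoinverse $\mathbf M^\dagger$. On the disagreement subspace, which contains $\mathbf v$, the spectrum of $\mathbf M$ lies in $[\lambda,\Lambda]$.

Define the lagged average by $z(0)=\bar x(0)$ and $z^+=z+h\ell(\bar x-z)$. It is used only in the analysis. Put
$$\mathbf u=\mathbf K\mathbf x,\qquad y=\bar x-z,\qquad\bar g=\frac1n\sum_i\nabla f_i(x_i),$$
$$\mathbf r=\beta\mathbf v+\mathbf K\nabla F(\mathbf x),\qquad\mathbf w=\mathbf u+\frac{\beta\mathbf v+\mathbf K\nabla F(\mathbf 1\otimes z)}{\ell}.$$
Since $L_f\le\ell$ and $\|\mathbf x-\mathbf 1\otimes z\|\le\|\mathbf u\|+|y|$,
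$$\|\mathbf w-\mathbf r/\ell\|\le2\|\mathbf u\|+|y|.\tag{4}$$

From (1),
$$\begin{aligned}\bar x^+&=\bar x-h(\bar g+\bar\zeta),\\ y^+&=(1-h\ell)y-h(\bar g+\bar\zeta),\\ \mathbf u^+&=(I-h\mathbf M)\mathbf u-h\mathbf r-h(\mathbf M\boldsymbol\varepsilon+\mathbf K\boldsymbol\zeta).\end{aligned}\tag{5}$$
Also $\beta\mathbf v^+/\ell=\beta\mathbf v/\ell+h\mathbf M(\mathbf u+\boldsymbol\varepsilon)$. All terms containing $\mathbf M$ therefore cancel in $\mathbf w^+$:
$$\mathbf w^+=(1-h\ell)\mathbf w+h\ell\,\mathbf e-h\mathbf K\boldsymbol\zeta,\tag{6}$$
where
$$\mathbf e=\mathbf w-\frac{\mathbf r}\ell+\frac{\mathbf K\big(\nabla F(\mathbf 1\otimes z^+)-\nabla F(\mathbf 1\otimes z)\big)}{h\ell^2}.$$
The vector $\mathbf e$ is $\mathcal F_k$-measurable. By (4) and $|z^+-z|=h\ell|y|$, it satisfies $\|\mathbf e\|\le2\|\mathbf u\|+2|y|$.

### A.3 The Lyapunov Inequality

Let $\varphi=f(\bar x)-f^*$ and $N=\langle\mathbf u,\mathbf M^\dagger\mathbf u\rangle$. Define
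$$V=\varphi+\ell^2N+60\delta^2\ell\|\mathbf w\|^2+\tfrac\ell4|y|^2,$$
$$S(h)=\frac{h\sigma^2}\ell\Big(\frac1n+\delta\Big)+D^2\big(\omega h\Lambda+h^2\Lambda^2\big).$$

**Lemma 2.** $\mathbb E_kV^+\le(1-\mu h/2)V+4h\ell^2S(h)$.

*Proof.* Assumption 3 gives $\mathbb E_k|\bar\zeta|^2\le\sigma^2/n$. By smoothness,
$$\mathbb E_k\varphi^+\le\varphi-h\nabla f(\bar x)^\top\bar g+\tfrac{\ell h^2}2\big(|\bar g|^2+\sigma^2/n\big).$$
Use $-2a^\top b=|a-b|^2-|a|^2-|b|^2$, the bound $|\nabla f(\bar x)-\bar g|\le\ell\|\mathbf u\|$, PL, and $h\ell\le\frac12$. This gives
$$\mathbb E_k\varphi^+\le(1-\mu h)\varphi-\tfrac h4|\bar g|^2+\tfrac{h\ell^2}2\|\mathbf u\|^2+\tfrac{h^2\ell\sigma^2}{2n}.\tag{7}$$

Convexity of the squared norm, applied to (5) and (6), gives
$$\mathbb E_k|y^+|^2\le(1-h\ell)|y|^2+\tfrac h\ell|\bar g|^2+\tfrac{h^2\sigma^2}n,\tag{8}$$
$$\mathbb E_k\|\mathbf w^+\|^2\le(1-h\ell)\|\mathbf w\|^2+8h\ell\big(\|\mathbf u\|^2+|y|^2\big)+h^2\sigma^2.\tag{9}$$

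Next expand $N^+$ using (5). The two noises are centered and uncorrelated, so
$$\begin{aligned}\mathbb E_kN^+\le{}&N-2h\|\mathbf u\|^2+\frac{2h}\lambda\|\mathbf u\|\|\mathbf r\|+2h^2\Big(\Lambda\|\mathbf u\|^2+\frac{\|\mathbf r\|^2}\lambda\Big)\\&+h^2\Lambda\,\mathbb E_k\|\mathbf K\boldsymbol\varepsilon\|^2+\frac{h^2\sigma^2}\lambda .\end{aligned}$$
The mixed term is at most $\frac h4\|\mathbf u\|^2+4h\|\mathbf r\|^2/\lambda^2$. Since $h\lambda\le h\Lambda\le\frac14$, the term after it is at most $\frac h2\|\mathbf u\|^2+\frac h2\|\mathbf r\|^2/\lambda^2$. Lemma 1 and Young's inequality give
$$h^2\Lambda\,\mathbb E_k\|\mathbf K\boldsymbol\varepsilon\|^2\le\tfrac h4\|\mathbf u\|^2+4h^3\Lambda^2D^2+2\omega h^2\Lambda D^2 .$$
By (4) and Cauchy–Schwarz, $\|\mathbf r\|^2\le6\ell^2(\|\mathbf w\|^2+\|\mathbf u\|^2+|y|^2)$. Hence
$$\begin{aligned}\mathbb E_kN^+\le{}&N-h\|\mathbf u\|^2+30\delta^2h\big(\|\mathbf w\|^2+\|\mathbf u\|^2+|y|^2\big)\\&+h^2\sigma^2/\lambda+4hD^2\big(\omega h\Lambda+h^2\Lambda^2\big).\end{aligned}\tag{10}$$

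Add (7)–(10) with the weights in $V$. The terms in $|\bar g|^2$ cancel. The terms in $\sigma^2$ total
$$h^2\ell\sigma^2\big(\tfrac3{4n}+\delta+60\delta^2\big)\le2h^2\ell\sigma^2\big(\tfrac1n+\delta\big).$$
Therefore
$$\begin{aligned}\mathbb E_kV^+\le{}&V-\mu h\varphi+4h\ell^2S(h)\\&-h\ell^2\Big[\big(\tfrac12-510\delta^2\big)\|\mathbf u\|^2+30\delta^2\|\mathbf w\|^2+\big(\tfrac14-510\delta^2\big)|y|^2\Big].\end{aligned}$$
The claim follows from $510\delta^2\le\frac18$, $\|\mathbf u\|^2\ge\lambda N$ and $\mu\le\ell\le\lambda/64$. ∎

Define the envelope
$$\Psi_k=\frac{C_0}\ell\prod_{j<k}\Big(1-\frac{\mu h_j}4\Big)+16\kappa S(h_k).$$
The function $S$ is a nonnegative combination of $h$ and $h^2$, so (3) implies
$$\Psi_{k+1}\ge(1-\mu h_k/4)\Psi_k.\tag{11}$$
At time zero, $y=0$, $\mathbf v=0$ and $\ell^2N\le\delta\ell\|\mathbf u\|^2$. Since $\delta+120\delta^2\le1$, we get $V(0)\le C_0$. Also $4h_k\ell^2S(h_k)\le\frac{\mu h_k}4\ell\Psi_k$. Lemma 2, (11) and induction now give
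$$\mathbb EV(k)\le\ell\Psi_k\quad\text{for all }k.\tag{12}$$

### A.4 Proofs of Theorems 1 and 2

The function $V$ controls $\mathbf u$ only in the $\mathbf M^\dagger$ norm. The next lemma passes to the ordinary norm without a network-dependent loss.

**Lemma 3.** $\mathbb E\|\mathbf u(k)\|^2\le16\Psi_k$ for all $k$.

*Proof.* Write $[X]=(\mathbb E\|X\|^2)^{1/2}$. The claim holds at $k=0$, because $\|\mathbf u(0)\|^2\le\Psi_0$. Suppose that it holds for all $j<k$.

By (12), $[\mathbf w(j)]\le\sqrt{\Psi_j/60}\,/\delta$ and $[y(j)]\le2\sqrt{\Psi_j}$. So (4) gives, for $j<k$,
$$[\mathbf r(j)]\le\lambda\big(60^{-1/2}+10\delta\big)\sqrt{\Psi_j}\le\tfrac\lambda3\sqrt{\Psi_j}.\tag{13}$$

Split $\mathbf u=\mathbf a+\mathbf b$, where $\mathbf a(0)=\mathbf u(0)$, $\mathbf b(0)=0$, and
$$\mathbf a^+=(I-h\mathbf M)\mathbf a-h\mathbf r-h\mathbf K\boldsymbol\zeta,\qquad\mathbf b^+=(I-h\mathbf M)\mathbf b-h\mathbf M\boldsymbol\varepsilon .$$

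*The part $\mathbf a$.* We have $h_j\sigma^2/\lambda\le S(h_j)\le\Psi_j/16$. Convexity and (13) give
$$[\mathbf a(j+1)]^2\le(1-h_j\lambda)[\mathbf a(j)]^2+h_j\lambda\big(\tfrac19+\tfrac1{16}\big)\Psi_j .$$
By (11) and induction on $j$, it follows that $[\mathbf a(k)]^2\le\Psi_k$.

*The part $\mathbf b$.* Put $P_j=\prod_{i=j+1}^{k-1}(I-h_i\mathbf M)$ and $t_j=\sum_{i=j}^{k-1}h_i$. Orthogonality of martingale increments gives
$$[\mathbf b(k)]^2\le\sum_{j<k}h_j^2\,\|P_j\mathbf M\|_{\rm op}^2\,[\mathbf K\boldsymbol\varepsilon(j)]^2 .$$
From $S(h_j)\le\Psi_j/16$ we have $h_j\Lambda D\le\sqrt{\Psi_j}/4$ and $\omega h_j\Lambda D^2\le\Psi_j/16$. Lemma 1 and the induction hypothesis then yield
$$h_j\Lambda[\mathbf K\boldsymbol\varepsilon(j)]^2\le h_j\Lambda\big(8D\sqrt{\Psi_j}+2\omega D^2\big)\le\tfrac{17}8\Psi_j .$$

By (11), $\Psi_j\le e^{\mu t_j/2}\Psi_k$. For $s\in[\lambda,\Lambda]$ we have $h_js\le\frac14$ and $\mu/2\le s$, so
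$$s^2e^{-2s(t_j-h_j)}e^{\mu t_j/2}\le\sqrt e\,s^2e^{-st_j}\le\frac{\sqrt e\,s^2}{(1+st_j/2)^2}\le\frac{\sqrt e\,\Lambda^2}{(1+\Lambda t_j/2)^2}.$$
The last expression therefore bounds $\|P_j\mathbf M\|_{\rm op}^2\Psi_j/\Psi_k$. Comparing a right-endpoint Riemann sum with its integral,
$$[\mathbf b(k)]^2\le\frac{17\sqrt e}8\Psi_k\sum_{j<k}\frac{\Lambda h_j}{(1+\Lambda t_j/2)^2}\le\frac{17\sqrt e}8\Psi_k\int_0^\infty\frac{\Lambda\,dt}{(1+\Lambda t/2)^2}.$$
The integral equals $2$, so $[\mathbf b(k)]^2\le9\Psi_k$. Hence $[\mathbf u(k)]\le4\sqrt{\Psi_k}$. ∎

By (12) and Lemma 3, $\mathcal E_k\le9\ell\Psi_k$. For constant $h$, this is Theorem 1.

For the step-sizes of Theorem 2,
$$h_k\Lambda=\frac{k_0}{4(k+k_0)},\qquad\prod_{j<k}\Big(1-\frac2{j+k_0}\Big)\le\Big(\frac{k_0}{k+k_0}\Big)^2,$$
which gives the stated bound.

For the remaining claims, write
$$\mathbf x^+-\mathbf x=-h(\mathbf M\mathbf u+\mathbf r+\mathbf 1\otimes\bar g)-h(\mathbf M\boldsymbol\varepsilon+\boldsymbol\zeta).$$
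We have $|\bar g|\le\sqrt{2\ell\varphi}+\ell\|\mathbf u\|$ and $\Psi_k=O(1/k)$. By (12), (13) and Lemma 3, the first term has $L^2$ norm $O(k^{-3/2})$. The sum of its norms over $k$ is thus square-integrable.

The second terms sum to an $L^2$-bounded martingale, since $\sum h_k^2<\infty$. Doob's inequality and the martingale convergence theorem give $\mathbb E\sup_k\|\mathbf x(k)\|^2<\infty$ and almost sure convergence. Since $\mathcal E_k\to0$, Fatou's lemma shows that the limit is a consensus point in $X^*$. ∎

### A.5 Proof of Theorem 3

We first prove part 2. We may assume $E_k\to0$, since otherwise the limit superior is infinite.

Fix $p\ge2$, and set $a=1+\alpha\rho_p$ and $b=\beta^2\rho_p$. The vector $Y=(e_p^\top\mathbf x,\ \beta e_p^\top\mathbf v)^\top$ satisfies
$$Y^+=(I-hJ)Y+h\,c_1\,e_p^\top\boldsymbol\varepsilon+h\,c_2\,e_p^\top\boldsymbol\zeta,$$
where
$$J=\begin{pmatrix}a&1\\-b&0\end{pmatrix},\qquad c_1=\begin{pmatrix}-\alpha\rho_p\\b\end{pmatrix},\qquad c_2=\begin{pmatrix}-1\\0\end{pmatrix}.$$

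The conditional variance of $e_p^\top\boldsymbol\varepsilon$ is a bounded function of $\mathbf x$. It is continuous by dominated convergence, because $x_i/\Delta+U_i$ is almost surely not an integer. Hence $\mathbb E(e_p^\top\boldsymbol\varepsilon(j))^2\to s_p(\theta)$.

Let $P_j=\prod_{i=j+1}^{k-1}(I-h_iJ)$ and $t_j=\sum_{i=j}^{k-1}h_i$. For any fixed $T$, orthogonality gives
$$\mathbb EY_1(k)^2\ge\sum_{j<k:\,t_j\le T}h_j^2\Big[(P_jc_1)_1^2\,\mathbb E(e_p^\top\boldsymbol\varepsilon(j))^2+(P_jc_2)_1^2\,\sigma^2\Big].$$
As $k\to\infty$, the indices in this sum tend to infinity, and $P_j-e^{-t_jJ}\to0$ uniformly over them. Use $h_j\ge h_k$, pass to the Riemann integral, and let $T\to\infty$. This gives
$$\liminf_k\frac{\mathbb EY_1(k)^2}{h_k}\ge s_p(\theta)G(c_1)+\sigma^2G(c_2),\qquad G(c)=\int_0^\infty(e^{-tJ}c)_1^2\,dt .$$

Solutions of $\dot Y=-JY$ tend to zero, since $a,b>0$. They satisfy $\frac d{dt}(Y_1^2+Y_2^2/b)=-2aY_1^2$. Therefore
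$$G(c_1)=\frac{\alpha^2\rho_p^2+b}{2a},\qquad G(c_2)=\frac1{2a}.$$
Since $E_k\ge\frac1n\sum_{p\ge2}\mathbb E(e_p^\top\mathbf x(k))^2$, part 2 follows.

For part 1, take a sequence $h\downarrow0$ attaining the limit inferior, which we may assume finite. Along this sequence, $\limsup_kE_k\to0$. For each $h$, take $k$ large enough that $E_j=O(h)$ throughout the window $t_j\le T$. The variances then tend to $s_p(\theta)$ uniformly over the window, and the same Riemann sum gives the claim.

For part 3, assume $\sigma>0$. Here $s_p(\theta)=\Delta^2/4$. With $t=\alpha\rho_p$, considering $t\le1$ and $t\ge1$ separately gives
$$\frac{\sigma^2+t^2\Delta^2/4}{2(1+t)}\ge\frac14\min\{\sigma^2,\sigma\Delta\}.$$
Thus $B(\theta)\ge\frac18\min\{\sigma^2,\sigma\Delta\}$, and part 2 settles the case $\gamma\ge\frac12$.

If $\gamma<\frac12$, use $\bar x^+-\theta=(1-h)(\bar x-\theta)-h\bar\zeta$. The noise of round $1$ alone contributes
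$$\frac{h_1^2\sigma^2}n\prod_{i=2}^{k-1}(1-h_i)^2=\Omega(k^{-2\gamma})$$
to $E_k$. So $kE_k\to\infty$. ∎

### A.6 Proof of Theorem 4

The set $\Gamma=L\mathbb Z^n$ is a lattice in $\mathbf 1^\perp$, generated by the first $n-1$ columns of $L$. Deleting the last coordinate does not increase volume. By Kirchhoff's matrix-tree theorem, it turns these columns into a matrix of determinant $\tau$. So $\Gamma$ has covolume at least $\tau$.

Let $R$ be the Euclidean covering radius of $\Gamma$ in $\mathbf 1^\perp$. A ball of radius $R$ contains a Voronoi cell. The unit ball of $\mathbb R^{n-1}$ has volume at most $(2\pi e/(n-1))^{(n-1)/2}$. Hence
$$\frac{R^2}n\ge\frac{n-1}{2\pi e\,n}\,\tau^{2/(n-1)}\ge\frac{\tau^{2/(n-1)}}{35}.$$

Choose $\xi\in\mathbf 1^\perp$ at distance $R$ from $\Gamma$. Set every coordinate of $\theta_i$ equal to $h\alpha\Delta\xi_i$. Then $x^*=0$.

Let $\mathbf c=\mathbf x-\boldsymbol\theta+\beta\mathbf v/\ell$. The updates read
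$$\mathbf x^+=\mathbf x-h\alpha\mathbf L\mathbf q-h\ell\mathbf c,\qquad\beta\mathbf v^+/\ell=\beta\mathbf v/\ell+h\alpha\mathbf L\mathbf q .$$
Thus $\mathbf c^+=(1-h\ell)\mathbf c$, and $\mathbf c(k)\to0$ whatever the messages are. It follows that
$$\mathbf x(k)=\boldsymbol\theta-h\alpha\mathbf L\sum_{j<k}\mathbf q(j)+o(1).$$
In each of the $d$ coordinates, the middle term belongs to $h\alpha\Delta\,\Gamma$. Hence $\liminf_k\|\mathbf x(k)\|^2\ge d(h\alpha\Delta)^2R^2/n$. ∎

### A.7 Proof of Theorem 5

Write $H$ for entropy, $\mathsf h$ for differential entropy and $I$ for mutual information, all in nats.

**Lemma 4.** Let $W$ be uniform on $[0,1)$ and independent of a real variable $X$ with $\mathbb EX^2=s^2<\infty$. Then $H(\lfloor X+W\rfloor\mid W)\le2s$.

*Proof.* The density of $X+W$ is $g(t)=\mathbb P(t-1\le X<t)$, and
$$\mathbb P(\lfloor X+W\rfloor=j\mid W=w)=g(j+1-w).$$
Summing over $j$ and integrating over $w$ gives $H(\lfloor X+W\rfloor\mid W)=\mathsf h(X+W)$. This identity is due to Zamir and Feder (1992).

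Next,
$$\mathbb E\operatorname{dist}(X+W,[0,1])=\mathbb E\int_0^1(|X|-w)_+\,dw\le s^2/2 .$$
For $a>0$, apply Gibbs' inequality with the density $(1+2a)^{-1}e^{-\operatorname{dist}(t,[0,1])/a}$. It gives
$$\mathsf h(X+W)\le\log(1+2a)+\frac{s^2}{2a}.$$
Take $a=s/2$. The case $s=0$ is trivial. ∎

Let $\mathcal T_k$ consist of the seed and all coins and messages before round $k$. For $i\ge2$, the estimate $x_i(k)$ is a function of $\mathcal T_k$. The coins $U(k)$ are independent of $(\theta,\mathcal T_k)$. By the chain rule,
$$I(\theta;\mathcal T_{k+1})-I(\theta;\mathcal T_k)\le\sum_{c=1}^dH\big(Q_1(x_{1,c}(k))\mid\mathcal T_k,U(k)\big).$$

Fix a coordinate $c$. Let $X_c=(x_{1,c}(k)-x_{2,c}(k))/\Delta$, and let $W_c$ be the fractional part of $x_{2,c}(k)/\Delta+U_{1,c}(k)$. Then $W_c$ is uniform and independent of $X_c$. Moreover,
$$Q_1(x_{1,c}(k))/\Delta=\lfloor x_{2,c}(k)/\Delta+U_{1,c}(k)\rfloor+\lfloor X_c+W_c\rfloor .$$
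Both the first summand and $W_c$ are determined by $(\mathcal T_k,U(k))$. So Lemma 4 bounds the $c$-th entropy by $2(\mathbb EX_c^2)^{1/2}$.

Put $\eta_k^2=\frac1d\max_i\mathbb E|x_i(k)-\theta|^2$. Cauchy–Schwarz and the triangle inequality give
$$I(\theta;\mathcal T_k)\le\frac{4d}\Delta\sum_{j<k}\eta_j .$$
On the other hand, the Gaussian maximum-entropy bound gives
$$I(\theta;\mathcal T_k)\ge\mathsf h(\theta)-\mathsf h(\theta-x_2(k))\ge d\log\frac{\Delta}{\sqrt{2\pi e}\,\eta_k}.$$

Suppose that $\eta_k\le a\Delta/k$ for all large $k$, with $a<\frac14$. The last two inequalities then imply $\log k\le4a\log k+O(1)$, a contradiction. Hence $\limsup_kk\eta_k\ge\Delta/4$, which is the claim. ∎
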